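\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\sn}{\mathsf s}
\newcommand{\cs}{\mathsf c}
\newcommand{\kf}{\kappa_{\mathrm f}}

\title{Minimax Dynamic Fees for L2s Under a Zero Floor:\\ An Amortization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Layer 2 (L2) blockchain pays its posting costs from a vault that user fees refill.
Pavloff and Oshitani found the fee rule that minimizes a long-run quadratic penalty on vault error and fee movement. They assume fixed demand, a known mean cost, unpredictable cost deviations, and fees that may be negative.
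We keep demand fixed, drop knowledge of the mean, and forbid negative fees.
For unpredictable nonnegative costs with constant mean and variance, we give in closed form a rule that recovers each cost in finitely many installments.
It is minimax optimal among all controllers with nonnegative fees.
On every such cost process, its objective is less than $\coth\pi=1.00374\ldots$ times the unconstrained optimum, and this constant is best possible.
Clipping the unconstrained rule at zero can instead lose an unbounded factor.
We also determine the minimax rule for predictable costs generated by observed nonnegative shocks through a known nonnegative profile with finite first moment.
The floor then costs a factor of at most $2$. For first-order autoregressive costs with nonnegative shocks the factor is at most $1.071$, and it equals $1$ if costs are persistent enough.
No constant bound holds if persistent costs can collapse without warning.
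\end{abstract}

\section{Introduction}

Between May and December 2025, the modeled cost of posting a rollup batch to Ethereum peaked at $417$ times its mean, and consecutive costs had correlation $0.979$ \cite{PO}. An L2 that recovers such a spike through fees can err in two directions. If it collects too little, it can raise the fee. If it collects too much, it can only charge nothing and wait for later costs to use up the surplus.

Pavloff and Oshitani \cite{PO} record these imbalances in a \emph{vault}. They judge a fee rule by its mean squared distance from the vault target (ISE) and its mean squared fee change (QV). Their main theorem finds the optimal rule, a linear-quadratic regulator (LQR), under four assumptions: (A1) demand is fixed, (A2) the mean cost is known, (A3) cost deviations are unpredictable, and (A4) fees may be negative. Their own historical evaluation violates the last three. They leave the problem with a fee floor unsolved and name predictable cost as the main open problem.

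The floor matters because the LQR overshoots. For example, suppose an ordinary interval costs one unit and a spike costs $400$. Collecting $4\%$ too much for the spike leaves a surplus of $16$ units, which takes $16$ ordinary intervals to drain at zero fees. A larger spike leaves a surplus that is both larger and longer lasting.

We remove (A2) and (A4) and weaken (A3). Our controllers \emph{amortize}: each cost shock is recovered according to a fixed schedule of installments, and a feedback term centers the vault. With demand fixed throughout, we answer three questions.
\begin{itemize}
\item \textbf{What is the best rule with nonnegative fees, and how much does it lose?}
For the unpredictable costs of \cite{PO}, an explicit finite schedule is minimax optimal at every positive mean and variance, and the rule needs to know neither. On every such cost process it is within a factor $\coth\pi<1.00375$ of every controller, including those that know the cost law and use negative fees. The constant is sharp (Theorems~\ref{thm:main} and~\ref{thm:coth}).
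\item \textbf{Is it enough to clip an existing rule?}
No. On i.i.d.\ costs with a fixed mean and variance, the clipped LQR and the clipped Arbitrum-style rule can have arbitrarily large objective (Proposition~\ref{prop:clip}).
\item \textbf{What changes when costs are predictable?}
Amortization remains minimax optimal if observed nonnegative shocks act through a known nonnegative profile with finite first moment. The floor then costs a factor of at most $2$, and at most $1.071$ for a first-order autoregressive profile (Theorem~\ref{thm:pred}). With negative shocks the factor can be unbounded (Proposition~\ref{prop:collapse}).
\end{itemize}
Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their use and limits. The appendices contain the full proofs.

\section{Related Work}\label{sec:related}

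\paragraph{Optimal Control and L2 Pricing.}
The closest work is \cite{PO}. We use its dynamics and objective, and its Theorem~4 is the result we improve. Crapis et al.\ \cite{CMW} apply linear-quadratic control to resource prices. Wang et al.\ \cite{WCM} choose L2 posting times and fees jointly. We keep posting times fixed and impose a hard lower bound on the fee.

\paragraph{Production Smoothing and Amortization.}
Without constraints, linear rules that combine feedback with forecasts go back to Holt et al.\ \cite{HMMS}. Our unconstrained statements belong to this classical theory and serve as the baseline. Optimizing the weights given to past shocks is also familiar in supply chains \cite{BGP,CGH}. In particular, Balakrishnan et al.\ \cite{BGP} take orders to be convex combinations of past demands. The term amortization comes from pension funding \cite{OH}.

\paragraph{Robust Optimality of Linear Rules.}
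Affine policies are optimal in several robust \cite{BIP} and distributionally robust \cite{TIKK,NKLF} control problems. Murthy and Padmanabhan \cite{MP} recently studied this question for constrained linear control. We have not compared their hypotheses with ours, and we claim no priority for the principle that an affine rule can be minimax under a constraint. Our lower bound uses two known ideas: testing a constraint against affine functions of the noise \cite{KWG}, and two-point extremal laws \cite{Scarf}. Our main contributions are the explicit rule and the bounds on its distance from the unconstrained optimum.

\paragraph{One-Sided Fourth-Order Problems.}
Choosing a nonnegative schedule amounts to fitting a discrete monotone smoothing spline \cite{NM} to cumulative cost. The finite support of our solution resembles the finite contact zone of a beam on a foundation that resists only compression \cite{Weitsman}.

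\section{System Model}\label{sec:model}

\subsection{Vault Dynamics}

In interval $t$, the L2 charges a fee $F_t$ on a fixed volume $\bar\Lambda$ and then pays a cost $C_t\ge0$. Its balance is $V_t$ and its target is $V^*>0$. Put $\gamma=\bar\Lambda/V^*$, $f_t=\gamma F_t$, $c_t=C_t/V^*$ and $\epsilon_t=(V^*-V_t)/V^*$. Then
\begin{equation}\label{eq:vault}
\epsilon_{t+1}=\epsilon_t-f_t+c_t .
\end{equation}
A filtration $(\mathcal F_t)_{t\ge0}$ describes what is known when $f_t$ is chosen. The initial values $\epsilon_0,f_{-1}$ are $\mathcal F_0$-measurable and square-integrable. A \emph{controller} is any adapted sequence $(f_t)_{t\ge0}$. It \emph{respects the floor} if $f_t\ge0$ almost surely for all $t\ge0$.

\subsection{Cost Process}

Costs are exogenous and have the form $c_t=\sum_{j=0}^t g_j\xi_{t-j}$, under two assumptions.
\begin{description}
\item[(B1) Known profile.] The numbers $g_j\ge0$ satisfy $G:=\sum_jg_j>0$ and $\sum_j jg_j<\infty$.
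\item[(B2) Observed nonnegative shocks.] Each $\xi_t\ge0$ is $\mathcal F_{t+1}$-measurable. There are constants $\mu,\sigma>0$ with $\E[\xi_t\mid\mathcal F_t]=\mu$ and $\E(\xi_t-\mu)^2=\sigma^2$ for all $t$.
\end{description}
The \emph{benchmark profile} $g=(1,0,0,\dots)$ gives $c_t=\xi_t$. It covers every nonnegative cost process of positive variance allowed by (A3). It also allows volatility clustering, since the conditional variance may vary. The profile $g_j=a^j$ gives autoregressive costs, $c_t=ac_{t-1}+\xi_t$. Whenever $g_0>0$, past shocks can be computed from past costs.

\subsection{Control Objective and Benchmark}

For a weight $\rho>0$, the objective is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\bigl[\rho\,\epsilon_t^2+(f_t-f_{t-1})^2\bigr].
\]
The objective of \cite{PO} with weights $q,r$ is $(r/\gamma^2)J$ at $\rho=\gamma^2q/r$. By ISE and QV we mean the upper limits of the time averages of $\E\epsilon_t^2$ and $\E(f_t-f_{t-1})^2$.

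Let $\theta\in(0,\pi/2)$ solve $2\sin\theta\tan\theta=\sqrt\rho$, and set
\[
\sn=\sin\theta,\qquad \cs=\cos\theta,\qquad \alpha=\operatorname{artanh}\sn,\qquad m=\ee^{-2\alpha},\qquad \kappa=(1-m)\sn .
\]
Here $m$ is the fee-memory coefficient, which \cite{PO} denotes by $\pi$. In this paper $\pi=3.14159\ldots$. Under (A1)--(A4), Theorem~4 of \cite{PO} gives the optimal rule and value
\begin{equation}\label{eq:lqr}
f_t=mf_{t-1}+\kappa\epsilon_t+(1-m)\mu,\qquad J=\sigma^2\rho/\sn .
\end{equation}

\section{Optimality Under a Fee Floor}\label{sec:theory}

\subsection{Minimax-Optimal Controller}

\paragraph{Schedules.}
A \emph{schedule} is a real sequence $h=(h_j)_{j\ge0}$, with the convention $h_{-1}=0$. The installment $h_j$ is collected $j+1$ intervals after a unit shock. Its \emph{residual}, \emph{increments} and \emph{cost} are
\[
e_j=\sum_{i\le j}g_i-\sum_{i<j}h_i,\qquad v_j=h_j-h_{j-1},\qquad \Phi(h)=\rho\|e\|^2+\|v\|^2 .
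\]
Norms and inner products are those of $\ell^2(\{0,1,\dots\})$. Define
\[
K(g)=\min_h\Phi(h),\qquad K^+(g)=\min_{h\ge0}\Phi(h),
\]
and let $h^*$ and $h^+$ be the minimizers. They exist and are unique by Lemma~\ref{lem:schedule}.

\paragraph{Amortization rule.}
Let $\hat\mu_t=\frac1t\sum_{\tau<t}\xi_\tau$, with $\hat\mu_0=0$. The \emph{amortization rule} for $h$ is
\begin{equation}\label{eq:rule}
f_t=\Bigl[\;\sum_{j<t}h_j\xi_{t-1-j}\;+\;\epsilon_t-\sum_{j<t}e_j(\xi_{t-1-j}-\hat\mu_t)\Bigr]^+ ,
\end{equation}
where $[x]^+=\max\{x,0\}$. The first sum collects the installments now due. The remaining terms correct the part of the vault error that the schedule does not explain. The rule uses neither $\mu$ nor $\sigma$. Its \emph{unfloored} version omits $[\,\cdot\,]^+$.

\begin{theorem}[Optimal controllers with and without a floor]\label{thm:main}
Fix $\rho,\mu,\sigma>0$ and a profile satisfying (B1).
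\begin{enumerate}
\item[(a)] On every shock process satisfying (B2), every controller has $J\ge\sigma^2K(g)$. The unfloored rule for $h^*$ attains this value.
\item[(b)] On every such process, rule \eqref{eq:rule} for $h^+$ respects the floor and has $J=\sigma^2K^+(g)$.
\item[(c)] For every $\eta>0$ there is an i.i.d.\ process satisfying (B2) on which every controller that respects the floor has $J\ge\sigma^2(K^+(g)-\eta)$. The same bound holds on every process satisfying (B2) if $\sigma/\mu$ exceeds a threshold depending only on $\rho,g,\eta$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) say that the rule is minimax optimal. No floor-respecting controller has a better worst case at the given mean and variance, even if it is nonlinear and is told the shock law.

\begin{proof}[Proof idea]
The correlations of any controller's fees with past shocks define a schedule, and Bessel's inequality bounds $J$ below by $\sigma^2$ times its cost. A nonnegative fee cannot have much negative correlation with a rare upward spike, so this schedule is almost nonnegative. For the upper bound, the correction term in \eqref{eq:rule} tends to zero in mean square. See Appendix~\ref{app:main}.
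\end{proof}

\subsection{The Price of the Floor in the Benchmark}

For the benchmark profile, write $K_0$ and $K_0^+$ for the two minima. For integers $k$, define
\[
\psi_k=\cs\cosh(k\alpha)\sin(k\theta)-\sinh(k\alpha)\cos(k\theta),\qquad \varphi_k=\psi_{k+1}-\psi_k ,
\]
and let $n$ be the least $k\ge1$ with $\varphi_k\le0$.

\begin{theorem}[Closed form and sharp constant]\label{thm:coth}
For the benchmark profile and every $\rho>0$, we have $n\ge2$ and $|n-\pi/\theta|<1$. The schedule $h^+$ has exactly $n-1$ nonzero installments,
\begin{equation}\label{eq:hplus}
h^+_j=\frac{\varphi_{n-1}\varphi_{n-1-j}-\varphi_n\varphi_{n-2-j}}{\psi_n^2-\psi_{n-1}\psi_{n+1}},\qquad 0\le j\le n-2 .
\end{equation}
Moreover $K_0=\rho/\sn$ and
\begin{equation}\label{eq:ratio}
\frac{K_0^+}{K_0}
=\frac{\cs^2\sinh(n\alpha)\cosh(n\alpha)+\cs\sin(n\theta)\cos(n\theta)}{\cs^2\sinh^2(n\alpha)-\sin^2(n\theta)}
<\coth\pi .
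\end{equation}
The ratio tends to $\coth\pi$ as $\rho\to0$.
\end{theorem}

\begin{proof}[Proof idea]
Until the shock is repaid, the optimal residual solves a fourth-order recurrence. A nonnegative combination of two shifts of $\psi$ meets the initial conditions and has multipliers of the right sign at the repayment date. The value follows by summation by parts. See Appendix~\ref{app:coth}.
\end{proof}

\paragraph{Two examples.}
At $\rho=1/3$ we have $\theta=\pi/6$ and $n=6$. The schedule is $(121,120,78,36,9)/364$, and the ratio is $365/364$. At the weight $\rho=10^{-2}$ used in \cite{PO}, there are $13$ installments and the ratio is about $1.0035$.

\paragraph{The ISE--QV frontier.}
The guarantee also holds for both metrics at once.

\begin{corollary}\label{cor:frontier}
Assume the benchmark profile and (B2). For every controller with finite ISE and QV, there is a floor-respecting amortization rule with finitely many installments whose ISE and QV are each at most $\coth\pi$ times as large.
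\end{corollary}

\subsection{Clipped Feedback Controllers}

The evaluation in \cite{PO} enforces the floor by clipping. Its LQR and Arbitrum-style rules then take the forms
\begin{align}
f_t&=[\,mf_{t-1}+\kappa\epsilon_t+(1-m)\mu\,]^+,\label{eq:cliplqr}\\
f_t&=[\,f_{t-1}+\kappa_p(\epsilon_t-\epsilon_{t-1})+\kappa_i\epsilon_t\,]^+ .\label{eq:clippi}
\end{align}

\begin{proposition}[Clipping has no finite guarantee]\label{prop:clip}
Fix $\rho,\mu,\sigma,\kappa_p,\kappa_i>0$ and deterministic initial values. For each of \eqref{eq:cliplqr} and \eqref{eq:clippi}, the supremum of $J$ over nonnegative i.i.d.\ costs with mean $\mu$ and variance $\sigma^2$ is infinite.
\end{proposition}

Both rules overshoot by a fixed fraction of a large spike and cannot refund the excess (Appendix~\ref{app:negative}). On the same processes, amortization stays within $0.375\%$ of the value in \eqref{eq:lqr}.

\subsection{Predictable Costs}

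\begin{theorem}[The price of the floor for predictable costs]\label{thm:pred}
Let $\rho>0$.
\begin{enumerate}
\item[(a)] Every profile satisfying (B1) has $K^+(g)\le2K(g)$.
\item[(b)] For $g_j=a^j$ with $0<a<1$, the schedule $h^*$ is determined by
\begin{equation}\label{eq:ar}
h_j=mh_{j-1}+\kappa e_j+\kf a^j,\qquad \kf=\frac{\kappa a(1-ma)}{(1-a)(1-ma)+\kappa a}.
\end{equation}
If $a\ge m^{1/4}$, then $h^*\ge0$ and $K^+(g)=K(g)$. For every $a\in(0,1)$, $K^+(g)\le1.071\,K(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
For (a), we replace the fourth-order optimality equation by a second-order equation that preserves positivity. For (b), the schedule $h^*$ is a nonnegative combination of delayed benchmark schedules, and we replace each of them by \eqref{eq:hplus}. See Appendix~\ref{app:pred}.
\end{proof}

\paragraph{Persistence can make the floor free.}
Equation \eqref{eq:ar} adds a feedforward term to the feedback of \eqref{eq:lqr}, as anticipated in \cite{PO}. When $a\ge m^{1/4}$, Theorem~\ref{thm:main} shows that rule \eqref{eq:rule} is exactly optimal on each process satisfying (B2), even against controllers with negative fees. At $\rho=10^{-2}$ this threshold is about $0.894$.

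\paragraph{Sudden falls in cost.}
The sign condition on shocks cannot be dropped, even when costs themselves stay nonnegative.

\begin{proposition}\label{prop:collapse}
Let $c_t\in\{0,1\}$ be a stationary Markov chain that switches state with probability $p\in(0,\frac12]$. Let the initial values be deterministic and let $\mathcal F_t$ be generated by past costs. Some controller has $J\le(\rho+9)p$, while every controller that respects the floor has $J\ge\rho/8$.
\end{proposition}

This chain is autoregressive with $a=1-2p$, but $c_t-ac_{t-1}$ can be negative. The proof is in Appendix~\ref{app:negative}.

\section{Discussion}\label{sec:discussion}

\paragraph{Design guidance.}
In the benchmark, a designer who plans for the floor gives up less than $0.375\%$, while clipping afterwards has no finite guarantee. The amortization rule stores the last $n-1$ costs and a running average. It needs no calibrated break-even fee.

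\paragraph{Limitations and open problems.}
Demand is fixed, costs are reported immediately, and there is no upper fee cap. The shock mean is unknown but constant, and the profile is known. Our guarantees concern long-run expectations and do not bound drawdown. We have not replayed historical prices, and we do not claim that they satisfy (B2). For a particular shock law, another floor-respecting controller may do better than amortization, within the factors proved above. We do not claim that the constants $2$ and $1.071$ are sharp. Their best values remain open, as does the minimax controller for costs that can collapse.

\section{Conclusion}

With fixed demand and unpredictable costs, the optimum of \cite{PO} can be approached within the sharp factor $\coth\pi$ without negative fees and without knowing the mean cost. The rule that does so is explicit and minimax optimal. Under (B1) and (B2), the same construction is minimax optimal for predictable costs and stays within a factor $2$ of the unconstrained optimum.

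\begin{thebibliography}{99}
\bibitem{BGP} A. Balakrishnan, J. Geunes, and M. S. Pangburn. Coordinating supply chains by controlling upstream variability propagation. \emph{Manufacturing \& Service Operations Management}, 6(2), 2004.
\bibitem{BIP} D. Bertsimas, D. A. Iancu, and P. A. Parrilo. Optimality of affine policies in multistage robust optimization. \emph{Mathematics of Operations Research}, 35(2), 2010.
\bibitem{CGH} R. Caldentey, A. Giloni, and C. Hurvich. Inventory policies and information sharing: An efficient frontier approach. Working paper.
\bibitem{CMW} D. Crapis, C. C. Moallemi, and S. Wang. Optimal dynamic fees for blockchain resources. arXiv:2309.12735, 2023.
\bibitem{HMMS} C. C. Holt, F. Modigliani, J. F. Muth, and H. A. Simon. \emph{Planning Production, Inventories, and Work Force}. Prentice-Hall, 1960.
\bibitem{KWG} D. Kuhn, W. Wiesemann, and A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. \emph{Mathematical Programming}, 130, 2011.
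\bibitem{MP} K. Murthy and D. Padmanabhan. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120, 2026.
\bibitem{NM} M. Nagahara and C. F. Martin. Monotone smoothing splines using general linear systems. arXiv:1308.1509, 2013.
\bibitem{NKLF} J. Nyl\"of, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.
\bibitem{OH} M. I. Owadally and S. Haberman. Efficient gain and loss amortization and optimal funding in pension plans. \emph{North American Actuarial Journal}, 8(1):21--36, 2004.
\bibitem{PO} U. Pavloff and L. Oshitani. Optimal dynamic fees for L2s: A vault approach. arXiv:2611.20838, 2026.
\bibitem{Scarf} H. Scarf. A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.
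\bibitem{TIKK} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn. Optimality of linear policies in distributionally robust linear quadratic control. arXiv:2508.11858, 2025.
\bibitem{WCM} S. Wang, D. Crapis, and C. C. Moallemi. A framework for combined transaction posting and pricing for Layer 2 blockchains. 2025.
\bibitem{Weitsman} Y. Weitsman. On foundations that react in compression only. \emph{Journal of Applied Mechanics}, 37(4), 1970.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout the appendices, $(Lx)_j=2x_j-x_{j-1}-x_{j+1}$ and $\omega=\sqrt\rho$. We write $w_t=\xi_t-\mu$. By (B2), the $w_t$ are orthogonal in $L^2$ and have variance $\sigma^2$.

\subsection{The Schedule Problem}

Let $h,h'$ have finite cost, and put $d=e'-e$. Then $d_0=0$ and $h'_j-h_j=d_j-d_{j+1}$. With $d_{-1}=0$ this gives $v'-v=Ld$. Summation by parts yields
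\begin{equation}\label{eq:expand}
\Phi(h')-\Phi(h)=2\sum_{j\ge1}d_j\bigl(\rho e_j+(Lv)_j\bigr)+\rho\|d\|^2+\|Ld\|^2 .
\end{equation}
Every finitely supported $d$ with $d_0=0$ arises in this way. Hence a schedule of finite cost is an unconstrained minimizer exactly when
\begin{equation}\label{eq:euler}
\rho e_j+(Lv)_j=0\qquad(j\ge1).
\end{equation}
Finite cost also forces $e_j\to0$, so $\sum_jh_j=G$ and $h_j\to0$.

\begin{lemma}\label{lem:schedule}
For each $\beta\in[0,\infty]$, $\Phi$ has a unique minimizer subject to $h_j\ge-\beta$ for all $j$. The minimum $K^{[\beta]}$ tends to $K^+(g)$ as $\beta\downarrow0$. The residual of $h^+$ lies in $\ell^1$.
\end{lemma}

\begin{proof}
The schedule $h=g$ has $e=g$ and finite cost. A sequence of schedules of bounded cost is bounded in each coordinate, so it has a pointwise convergent subsequence. By Fatou's lemma, $\Phi$ is lower semicontinuous under pointwise convergence. This gives existence. Applied to the minimizers as $\beta\downarrow0$, it gives $\liminf K^{[\beta]}\ge K^+(g)$, and $K^{[\beta]}\le K^+(g)$ is immediate. Uniqueness follows from strict convexity.

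For $h^+$ we have $e_j\ge-\sum_{i>j}g_i$, so the negative parts of $e$ are summable by (B1). If $h^+$ has finite support, equality holds for large $j$ and we are done. Otherwise take $k\ge1$ with $h^+_k>0$. Moving a small amount $\eta$ from $h_k$ to $h_0$ is feasible. It corresponds to $d_j=-\eta$ for $1\le j\le k$ and $d_j=0$ elsewhere. Letting $\eta\downarrow0$ in \eqref{eq:expand} gives
\[
\rho\sum_{j=1}^ke_j\le-\sum_{j=1}^k(Lv)_j=v_0-v_1-v_k+v_{k+1}\le4\|v\| .
\]
Since $k$ can be arbitrarily large, the positive parts of $e$ are summable too.
\end{proof}

\subsection{Performance of the Amortization Rule}

\begin{lemma}\label{lem:upper}
If $\Phi(h)<\infty$, the unfloored rule satisfies
\[
\E\epsilon_t^2\to\sigma^2\|e\|^2,\qquad \E(f_t-f_{t-1})^2\to\sigma^2\|v\|^2 .
\]
If also $h\ge0$ and $e\in\ell^1$, the same limits hold for rule \eqref{eq:rule}.
\end{lemma}

\begin{proof}
Put
\[
\bar f_t=\sum_{j<t}h_j\xi_{t-1-j},\qquad y_t=\sum_{\tau<t}(f_\tau-\bar f_\tau),\qquad N_t=\sum_{j<t}e_j,\qquad z_t=\epsilon_0+\hat\mu_tN_t .
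\]
Since $e_0=g_0$ and $e_{j+1}=e_j+g_{j+1}-h_j$, induction on \eqref{eq:vault} gives
$\epsilon_t=\epsilon_0+\sum_{j<t}e_j\xi_{t-1-j}-y_t$.
The bracket in \eqref{eq:rule} therefore equals $\bar f_t+z_t-y_t$. We claim that
\[
\zeta_t:=y_t-\epsilon_0-\mu N_t\to0\quad\text{in }L^2 .
\]

Without the floor, $y_{t+1}=z_t$, so $\zeta_{t+1}=(\hat\mu_t-\mu)N_t-\mu e_t$. The claim follows because $\E(\hat\mu_t-\mu)^2=\sigma^2/t$, while $e\in\ell^2$ implies $N_t=o(\sqrt t)$.

With the floor, $y_{t+1}=\max\{z_t,\,y_t-\bar f_t\}$. The martingale $M_t=\sum_{\tau<t}w_\tau/(\tau+1)$ is bounded in $L^2$, and
\[
\hat\mu_t-\mu=M_t-\frac1t\sum_{\tau<t}M_\tau\qquad(t\ge1).
\]
Martingale convergence and Doob's inequality give $\hat\mu_t\to\mu$ almost surely and $\sup_t|\hat\mu_t|\in L^2$. Since $e\in\ell^1$, it follows that $z_t\to z_\infty:=\epsilon_0+\mu\sum_je_j$ almost surely, and that $z^*:=\sup_t|z_t|\in L^2$. As $\bar f_t\ge0$ and $y_0=0$, induction gives $|y_t|\le z^*$.

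Almost surely $\sum_t\bar f_t=G\sum_t\xi_t=\infty$. Thus $y_{t+1}=z_t$ infinitely often, since otherwise $y_t\to-\infty$. If $\tau\le t$ is the latest such time, then $z_t\le y_{t+1}\le z_\tau$. Hence $y_t\to z_\infty$ almost surely, and in $L^2$ by dominated convergence. This proves the claim.

In both cases,
\begin{gather*}
\epsilon_t=\sum_{j<t}e_jw_{t-1-j}-\zeta_t,\qquad
f_t-\bar f_t=\mu e_t+\zeta_{t+1}-\zeta_t,\\
\bar f_t-\bar f_{t-1}=\sum_{j<t}v_jw_{t-1-j}+\mu h_{t-1}.
\end{gather*}
On the right-hand sides, everything except the two sums tends to zero in $L^2$. Orthogonality of the $w_t$ finishes the proof.
\end{proof}

\subsection{A Lower Bound for All Controllers}

\begin{lemma}\label{lem:lower}
Every controller has $J\ge\sigma^2K(g)$. If $\xi_t\ge\underline\xi$ almost surely for all $t$, where $\underline\xi$ is a constant, then every controller that respects the floor has $J\ge\sigma^2K^{[\beta]}$ with $\beta=(\mu-\underline\xi)\mu G/\sigma^2$.
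\end{lemma}

\begin{proof}
Assume $J<\infty$. Then every $f_t$ and $\epsilon_t$ is square-integrable, and $\E\epsilon_T^2=O(T)$. For $\tau\ge0$ define a schedule by
\[
h^\tau_j=\sigma^{-2}\,\E[f_{\tau+1+j}w_\tau].
\]
Adaptedness gives $\E[f_\tau w_\tau]=\E[\epsilon_\tau w_\tau]=0$, and orthogonality gives $\E[c_{\tau+i}w_\tau]=\sigma^2g_i$. By \eqref{eq:vault}, the residual and increments of $h^\tau$ are therefore
\[
e^\tau_j=\sigma^{-2}\E[\epsilon_{\tau+1+j}w_\tau],\qquad
v^\tau_j=\sigma^{-2}\E[(f_{\tau+1+j}-f_{\tau+j})w_\tau].
\]
Let $\Phi_k(h)=\sum_{j<k}(\rho e_j^2+v_j^2)$ and $\bar h^T=\frac1T\sum_{\tau<T}h^\tau$. Bessel's inequality at each time $t$, followed by convexity of $\Phi_k$, gives
\[
\sum_{t<T+k}\E\bigl[\rho\epsilon_t^2+(f_t-f_{t-1})^2\bigr]\ge\sigma^2\sum_{\tau<T}\Phi_k(h^\tau)\ge\sigma^2T\,\Phi_k(\bar h^T).
\]
So $\limsup_T\Phi_k(\bar h^T)\le J/\sigma^2$ for every $k$. Each coordinate of $\bar h^T$ is therefore bounded, and a subsequence converges pointwise to a schedule $\bar h$ with $\Phi(\bar h)\le J/\sigma^2$. This proves the first statement.

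If $f_t\ge0$, then $f_tw_\tau\ge-(\mu-\underline\xi)f_t$. Also, by \eqref{eq:vault},
\[
\sum_{t<T}\E f_t=\sum_{t<T}\E c_t+\E\epsilon_0-\E\epsilon_T\le T\mu G+O(\sqrt T).
\]
Hence $\bar h^T_j\ge-\beta-o(1)$ for each fixed $j$, and $\bar h_j\ge-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (a) and (b) follow from Lemmas~\ref{lem:schedule}--\ref{lem:lower}. For (c), take i.i.d.\ shocks with the two values
\begin{equation}\label{eq:twopoint}
\overline\xi=\mu+\sigma\sqrt{(1-p)/p},\qquad \underline\xi=\mu-\sigma\sqrt{p/(1-p)},
\end{equation}
of probabilities $p$ and $1-p$. They have mean $\mu$ and variance $\sigma^2$, and they are nonnegative for small $p$. As $p\to0$ we have $\beta\to0$ in Lemma~\ref{lem:lower}, so $K^{[\beta]}\to K^+(g)$. For the last statement of (c), take $\underline\xi=0$, which gives $\beta=G\mu^2/\sigma^2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:coth} and Corollary~\ref{cor:frontier}}\label{app:coth}

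\paragraph{Identities.}
The definitions give
\begin{gather*}
\cosh\alpha=\frac1\cs,\qquad \sinh\alpha=\frac\sn\cs,\qquad \omega=2\sn\sinh\alpha,\qquad \sn=\frac{1-m}{1+m},\qquad \rho=\frac{\kappa^2}m,\\
b:=1+m-\kappa=\frac{4m}{1+m}=2\ee^{-\alpha}\cs .
\end{gather*}
In particular $2\cosh(\alpha+i\theta)=2+i\omega$. So $L$ multiplies the sequences $\ee^{\pm k(\alpha+i\theta)}$ by $-i\omega$, and $L^2+\rho$ annihilates them and their conjugates.

For the benchmark profile, $e_0=1$. Setting $e_{-1}=1$ gives $h_j=e_j-e_{j+1}$ for $j\ge-1$ and $v_j=(Le)_j$ for $j\ge0$. For schedules of finite cost, summation by parts then yields
\begin{equation}\label{eq:value}
\Phi(h)=\rho+v_0-v_1+\sum_{j\ge1}e_j\bigl(\rho e_j+(Lv)_j\bigr).
\end{equation}

\paragraph{The unconstrained schedule.}
Define $h^0$ by $h^0_j=mh^0_{j-1}+\kappa e^0_j$. Then $e^0_{j+1}=be^0_j-me^0_{j-1}$ for $j\ge0$. Thus $(e^0_j)_{j\ge-1}$ is a combination of the sequences $\ee^{j(-\alpha\pm i\theta)}$, and \eqref{eq:euler} holds. Since $h^0_0=\kappa$ and $h^0_1=b\kappa$, equation \eqref{eq:value} gives
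\[
K_0=\rho+(2-b)\kappa=\rho/\sn=2\omega\sn/\cs .
\]

\paragraph{The repayment date.}
Define real sequences $P,Q,U,W$ by
\[
\cosh k(\alpha+i\theta)=Q_k+iP_k,\qquad \sinh k(\alpha+i\theta)=W_k+iU_k .
\]
Then $LP=-\omega Q$, $LU=-\omega W$, $LW=\omega U$ and $\psi=\cs U-W$. In particular $(L^2+\rho)\psi=0$. The addition formulas give
\begin{equation}\label{eq:shift}
\psi_{k\pm1}=\frac{U_k}{\cs}-\cs^2W_k\pm\frac\sn\cs(1+\cs^2)P_k ,
\end{equation}
so $\psi_{-1}=\psi_0=\psi_1=0$. With $X=(1+\cs^2)P$ and $Y=\sn(U+\cs W)$, we obtain
\begin{equation}\label{eq:phi}
\varphi_k=\frac\sn\cs(X_k+Y_k),\qquad \varphi_{k-1}=\frac\sn\cs(X_k-Y_k).
\end{equation}
For $k\ge1$, the sign of $\varphi_k$ is therefore that of
\[
(1+\cs^2+\sn\coth k\alpha)\sin k\theta+\sn\cs\cos k\theta .
\]
This is positive for $k\theta\le\pi/2$ and negative for $k=\lceil\pi/\theta\rceil$. So $n$ exists, $n\ge2$, and $\delta:=n\theta-\pi$ lies in $(-\pi/2,\theta)$. Since $\cs^2+\sn\ge1$, the condition $\varphi_n\le0$ also gives
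\begin{equation}\label{eq:delta}
\tan|\delta|\le\sn\cs/2\qquad\text{if }\delta<0 .
\end{equation}
Thus $|\delta|<\theta$, that is, $|n-\pi/\theta|<1$.

\paragraph{Optimality.}
Let $\tilde\psi_k=\psi_k$ for $k\ge0$ and $\tilde\psi_k=0$ for $k<0$. Because $\psi_{-1}=\psi_0=\psi_1=0$, the sequence $(L^2+\rho)\tilde\psi$ vanishes except at $k=0$, where it equals $\psi_2=\varphi_1>0$. For all integers $j$, put
\[
e_j=\frac{\varphi_{n-1}\tilde\psi_{n-j}-\varphi_n\tilde\psi_{n-1-j}}{Z},\qquad
Z=\varphi_{n-1}\psi_n-\varphi_n\psi_{n-1}=\psi_n^2-\psi_{n-1}\psi_{n+1},
\]
together with $h_j=e_j-e_{j+1}$ and $v=Le$. We have $\varphi_0=0$, $\varphi_1,\dots,\varphi_{n-1}>0$ and $\varphi_n\le0$. It follows that $Z>0$, $e_0=1$ and $h_{-1}=0$. For $0\le j\le n-2$, $h_j$ is positive and given by \eqref{eq:hplus}. For $j\ge n-1$, $e_j=h_j=0$.

The sequence $\rho e+Lv=(L^2+\rho)e$ is nonnegative and supported on $\{n-1,n\}$, where $e$ vanishes. Any nonnegative schedule $h'$ of finite cost has a residual that decreases to zero, so $e'\ge0$. Every term on the right of \eqref{eq:expand} is then nonnegative. Hence $h=h^+$.

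\paragraph{The value.}
By \eqref{eq:value}, $K_0^+=\rho+v_0-v_1$. Since $n\ge2$, we also have $\rho e_0+(Lv)_0=0$. Therefore $K_0^+=v_{-1}-v_0=(Lh)_{-1}$. Write $x=n\alpha$, and evaluate $P,Q,U,W,X,Y,LX,LY$ at index $n$. By \eqref{eq:phi},
\begin{align*}
ZK_0^+&=\varphi_{n-1}(L\varphi)_n-\varphi_n(L\varphi)_{n-1}
=\frac{2\sn^2}{\cs^2}\,(X\,LY-Y\,LX)\\
&=\frac{2\omega\sn^3(1+\cs^2)}{\cs^2}\bigl[P(\cs U-W)+Q(U+\cs W)\bigr]\\
&=\frac{2\omega\sn^3(1+\cs^2)}{\cs^2}\,(\cs\sinh x\cosh x+\sin\delta\cos\delta).
\end{align*}
By \eqref{eq:shift},
\[
Z=\frac{\sn^2(1+\cs^2)}{\cs^2}\bigl[\cs^2W^2-U^2+(1+\cs^2)P^2\bigr]
=\frac{\sn^2(1+\cs^2)}{\cs^2}\,(\cs^2\sinh^2x-\sin^2\delta).
\]
Dividing by $Z$ and by $K_0=2\omega\sn/\cs$ gives the equality in \eqref{eq:ratio}. As $\rho\to0$, we have $\cs\to1$, $\delta\to0$ and $\alpha/\theta\to1$. So $x\to\pi$, and the ratio tends to $\coth\pi$.

\paragraph{The bound for every weight.}
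Define $\nu$ by $\sinh\nu=\sin\delta/\cs$. The ratio equals
\[
\frac{\sinh2x+2\sinh\nu\cos\delta}{\cosh2x-\cosh2\nu},
\]
and the denominator is positive because $Z>0$. Clearing denominators, the ratio is below $\coth\pi$ exactly when
\begin{equation}\label{eq:goal}
\cosh(2x-\pi)-\cosh(\pi+2\nu)>-2\sinh\pi\,\sinh\nu\,(\cosh\nu-\cos\delta).
\end{equation}
We use $x=\pi+\delta+n(\alpha-\theta)$ and $\alpha=\int_0^\theta\sec u\,du$.

\emph{Case $\delta\ge0$.} The right side of \eqref{eq:goal} is at most zero and $\nu\ge0$, so it suffices to show $x>\pi+\nu$. Put $\ell=\ln\sec\theta$. Since $\sinh(\delta+\ell)\ge\ee^\ell\sinh\delta\ge\sinh\nu$, we have $\nu\le\delta+\ell$. Next,
\[
\theta\ln\sec\theta\le3(\alpha-\theta).
\]
Indeed, both sides vanish at $\theta=0$. Their derivatives compare because $\ln\sec\theta\le\sec\theta-1$ and $\theta\tan\theta\le2(\sec\theta-1)$, the latter being equivalent to $\theta/2\le\tan(\theta/2)$. As $n\ge\pi/\theta>3/\theta$, we get $n(\alpha-\theta)>\ell$. Thus $x>\pi+\delta+\ell\ge\pi+\nu$.

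\emph{Case $\delta<0$.} By \eqref{eq:delta}, both $|\delta|$ and $|\sinh\nu|$ are at most $\sn/2$. Hence $\cosh\nu-\cos\delta\le\frac12\sinh^2\nu+\frac12\delta^2\le\sn^2/4$. Since $\sinh\pi<12$, the right side of \eqref{eq:goal} is at most $\frac14\sn^3\sinh\pi<3\theta^2$.

Because $|\delta|<\theta$, we have $|\sinh\nu|\ge\tan|\delta|\ge\sinh|\delta|$, so $\nu\le\delta$. Also $\alpha-\theta\ge\theta^3/6$ and $n\theta\ge\pi-\frac12$. Thus
\[
x-\pi-\nu\ge n\theta^3/6>0.43\,\theta^2 .
\]
By convexity of $\cosh$, the left side of \eqref{eq:goal} is at least $2(x-\pi-\nu)\sinh(\pi+2\nu)$. Since $\sinh(\pi+2\nu)\ge\sinh(\pi-1)>4$, this exceeds $3.4\,\theta^2$. This proves \eqref{eq:goal} and Theorem~\ref{thm:coth}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Let $\mathcal A\subset\mathbb R_+^2$ be the set of points that are coordinatewise at least $\sigma^2(\|e\|^2,\|v\|^2)$ for some nonnegative schedule. It is convex, and it is closed by the compactness argument of Lemma~\ref{lem:schedule}. Let $\mathbf p=\coth\pi\cdot(\mathrm{ISE},\mathrm{QV})$ for the given controller.

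If $\mathbf p\notin\mathcal A$, a linear functional with nonnegative weights separates them strictly. A small perturbation makes both weights positive. So for some $\rho>0$,
\[
\coth\pi\cdot(\rho\,\mathrm{ISE}+\mathrm{QV})<\sigma^2K_0^+<\coth\pi\cdot\sigma^2K_0 ,
\]
which contradicts Theorem~\ref{thm:main}(a). Thus $\mathbf p\in\mathcal A$.

Take a Pareto-minimal point of $\mathcal A$ below $\mathbf p$. It minimizes a nonzero functional with nonnegative weights. The weight on $\|e\|^2$ is positive, because $\inf\|v\|^2=0$ is not attained at finite cost. The corresponding schedule is therefore $(1,0,0,\dots)$ or $h^+$ for some $\rho$. Both have finite support, and Lemma~\ref{lem:upper} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}

\subsection{General Profiles}

\paragraph{A nonnegative schedule.}
Choose $\lambda\in(0,1)$ with $\lambda+1/\lambda=2+\omega$, and put $\chi_j=\lambda^j$. Then $(L\chi)_j=-\omega\chi_j$ for $j\ge1$. Let $\beta=(1+\lambda)\omega\langle g,\chi\rangle>0$, and consider
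\begin{equation}\label{eq:second}
(2+\omega)h_j=h_{j-1}+h_{j+1}+\omega g_{j+1}+\beta(1-\lambda)\lambda^j\quad(j\ge0),\qquad h_{-1}=0 .
\end{equation}
After division by $2+\omega$, the right side defines a contraction of $\ell^1$ that preserves nonnegativity. So \eqref{eq:second} has a solution $h\ge0$ in $\ell^1$.

Multiplying \eqref{eq:second} by $\lambda^{j+1}$ and summing gives $h_0=\beta-\omega g_0$, that is, $\omega e_0+v_0=\beta$. Equation \eqref{eq:second} also says that $\omega e+v$ and $\beta\chi$ have the same increments. Hence
\[
\omega e+v=\beta\chi ,
\]
and in particular $\Phi(h)<\infty$.

\paragraph{Its excess cost.}
Put $d=e-e^*$, $d_{-1}=0$ and $x=\omega e^*$. Let $\Pi$ be the orthogonal projection onto $\chi^\perp$. We have $\langle d,Ld\rangle=\sum_j(d_{j+1}-d_j)^2\ge0$. So \eqref{eq:expand} and \eqref{eq:euler} give
\[
\Phi(h)-K(g)=\|\omega d\|^2+\|Ld\|^2\le\|\omega d+Ld\|^2 .
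\]
Summation by parts gives $\langle\omega d+Ld,\chi\rangle=\sum_{j\ge1}d_j(\omega\chi_j+(L\chi)_j)=0$. Since $\omega d+Ld=\beta\chi-(x+v^*)$, it follows that $\omega d+Ld=-\Pi(x+v^*)$.

Let $y=v^*-v^*_0\chi$, so that $y_0=0$. By \eqref{eq:euler}, $(Ly)_j=-\omega(x_j-v_0^*\chi_j)$ for $j\ge1$. Therefore
\[
\langle x-v_0^*\chi,\;v^*-v_0^*\chi\rangle=-\frac1\omega\sum_{j\ge0}(y_{j+1}-y_j)^2\le0 .
\]
Let $t_1,t_2,t_0$ be the components of $x$, $v^*$ and $v_0^*\chi$ along $\chi/\|\chi\|$. The last inequality gives
\[
2\langle\Pi x,\Pi v^*\rangle\le-2(t_1-t_0)(t_2-t_0)\le\tfrac12(t_1-t_2)^2\le t_1^2+t_2^2 .
\]
Thus $\|\Pi(x+v^*)\|^2\le\|x\|^2+\|v^*\|^2=K(g)$. We conclude that $\Phi(h)\le2K(g)$, which proves (a).

\subsection{Autoregressive Profiles}

\paragraph{The unconstrained schedule.}
For all integers $k$, define
\begin{equation}\label{eq:arexplicit}
h_{k-1}=A\bigl[a^k+\ee^{-k\alpha}(B\sin k\theta-\cos k\theta)\bigr],
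\end{equation}
where
\[
A=\frac{\rho a^2}{\rho a^2+(1-a)^4},\qquad B=\ee^\alpha+2\sinh\alpha\,\frac{(1-a)^3}{\rho a^2}.
\]
Then $h_{-1}=0$ and $((L^2+\rho)h)_j=\rho a^{j+1}$. So $\tilde e=-Lv/\rho$ satisfies $\tilde e_{j+1}-\tilde e_j=a^{j+1}-h_j$, which is the recursion of the residual.

A term $h_{k-1}=z^k$ contributes $(z-1)^3/z$ to $\rho\tilde e_0$. For $z=\ee^{-\alpha+i\theta}$ we have $(z-1)^2/z=-i\omega$ and $z-1=\sn(-1+i\ee^{-\alpha})$, so the contribution is $\omega\sn(\ee^{-\alpha}+i)$. Hence
\[
\rho\tilde e_0=A\Bigl[-\frac{(1-a)^3}a+\omega\sn(B-\ee^{-\alpha})\Bigr]=A\Bigl[\rho+\frac{(1-a)^4}{a^2}\Bigr]=\rho .
\]
Thus $\tilde e$ is the residual of $h$. The cost is finite and \eqref{eq:euler} holds, so $h=h^*$.

Put $D(z)=1-bz+mz^2=(1-z)(1-mz)+\kappa z$. For $z=\ee^{-\alpha\pm i\theta}$, a term $z^j$ in $h_j$ contributes $z^j/(1-z)$ to $e_j$. It cancels in $h_j-mh_{j-1}-\kappa e_j$, because $z^2-bz+m=0$. The term $Aa^{j+1}$ contributes $-Aa^j(1-a)^3/(\rho a)$ to $e_j$. So
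\[
h_j-mh_{j-1}-\kappa e_j=A\,\frac{\kappa a(a-m)+m(1-a)^3}{\kappa a}\,a^j .
\]
This equals $\kf a^j$, as claimed in \eqref{eq:ar}, by the factorizations
\begin{align*}
\kappa a(a-m)+m(1-a)^3&=(1-ma)(a^2-ba+m),\\
\kappa^2a^2+m(1-a)^4&=D(a)(a^2-ba+m).
\end{align*}

\paragraph{The case $a\ge m^{1/4}=\ee^{-\alpha/2}$.}
The function $(1-a)^3/a^2$ is decreasing, and $\rho=4\sinh^4\alpha/\cosh^2\alpha$. Substituting $a=\ee^{-\alpha/2}$ gives
\[
0\le B-\ee^\alpha\le\frac{\ee^{\alpha/4}\cosh^2\alpha}{16\cosh^3(\alpha/4)\cosh^3(\alpha/2)}\le\frac{\cosh\alpha}4 .
\]
The last step uses $\ee^{\alpha/4}\le2\cosh(\alpha/4)$ and $\cosh\alpha\le2\cosh^2(\alpha/2)$. Hence $B\le\frac54\ee^\alpha$ and $\sqrt{1+B^2}\le\frac{\sqrt{41}}4\ee^\alpha<\ee^{\alpha+1/2}$.

If $0\le k\theta\le\pi$, then \eqref{eq:arexplicit} is nonnegative because $a^k\ge\ee^{-k\alpha}$ and $\sin k\theta\ge0$. If $k\theta>\pi$, then $k\ge3$ and $(k-2)\alpha\ge k\theta/3>1$. In that case
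\[
a^k\ee^{k\alpha}\ge\ee^{k\alpha/2}>\ee^{\alpha+1/2}>\sqrt{1+B^2},
\]
and \eqref{eq:arexplicit} is again nonnegative. So $h^*\ge0$ and $K^+(g)=K(g)$.

\paragraph{The case $a<m^{1/4}$.}
Write $\hat h(z)=\sum_{j\ge0}h_jz^j$, and similarly for other sequences. Combining \eqref{eq:ar} with $(1-z)\hat e=\hat g-z\hat h$, and doing the same for the benchmark schedule $h^0$, gives
\[
\hat h^0=\frac\kappa{D(z)},\qquad \hat e^0=\frac{1-mz}{D(z)},\qquad
\hat h^*=\hat\nu\,\hat h^0,\qquad \hat\nu(z)=\frac{1+(1-z)\kf/\kappa}{1-az}.
\]
The coefficients of $\hat\nu$ are $\nu_0=1+\kf/\kappa$ and $\nu_j=\kappa a^{j+1}/D(a)$ for $j\ge1$. They are positive and sum to $1/(1-a)=G$.

Let $h^{0+}$ be the schedule \eqref{eq:hplus}. The convolution $\nu*h^{0+}$ is a nonnegative schedule. Its residual and increments differ from those of $h^*$ by $\nu*(e^{0+}-e^0)$ and $\nu*(v^{0+}-v^0)$. Apply \eqref{eq:expand} and \eqref{eq:euler} to both profiles, and use Young's inequality $\|\nu*d\|\le G\|d\|$. This gives
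\begin{equation}\label{eq:young}
K^+(g)-K(g)\le G^2(K_0^+-K_0)\le(\coth\pi-1)\,G^2K_0 .
\end{equation}

It remains to bound $K(g)$ below. Write $e^*=S-R$, where $S_j=G(1-a^{j+1})$ and $R_j=\sum_{i<j}h^*_i$. The sequence $R$ is bounded, $R_{-1}=R_0=0$, and $v^*=-LR$. Since $e^0$ and $v^0$ decay geometrically and satisfy \eqref{eq:euler}, summation by parts gives $\rho\sum_je^0_jR_j+\sum_jv^0_j(LR)_j=0$. Therefore
\[
\rho\langle e^0,e^*\rangle+\langle v^0,v^*\rangle=\rho G\bigl(\hat e^0(1)-a\hat e^0(a)\bigr)=GK_0\Gamma,
\qquad \Gamma=1-\frac{\sn a(1-ma)}{D(a)} .
\]
The Cauchy--Schwarz inequality yields $K(g)\ge\Gamma^2G^2K_0$.

Put $u=(1-a)/(\sn a)$. Then $u\ge(\ee^{\alpha/2}-1)/\tanh\alpha\ge\frac12$, and
\[
\frac1{1-\Gamma}=u+\frac{1-m}{1-ma}=u+\frac1{1+mau/(1+m)}\ge u+\frac1{1+u/2}\ge\frac{13}{10},
\]
because $u+1/(1+u/2)$ is increasing. So $\Gamma\ge3/13$. By \eqref{eq:young},
\[
\frac{K^+(g)}{K(g)}\le1+\frac{169}9(\coth\pi-1)<1.071 .
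\]
This completes the proof of (b). \qed

\section{Proofs of Propositions~\ref{prop:clip} and~\ref{prop:collapse}}\label{app:negative}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
First run either rule with $\mu=0$, from zero error and zero fee, on one unit cost followed by zero costs. Let $e_0=1,e_1,\dots$ be the errors and $h_0,h_1,\dots$ the fees. Clipping is inactive as long as all errors are nonnegative. During that time, rule \eqref{eq:cliplqr} follows the sequence $e^0$ of Appendix~\ref{app:coth}, a nonzero damped oscillation with angle $\theta\in(0,\pi/2)$. Rule \eqref{eq:clippi} charges $h_j=\kappa_pe_j+\kappa_i\sum_{l\le j}e_l\ge\kappa_i$. In both cases some error is negative, say $e_{j_0}=-\eta$. Fees are nonnegative, so $e_j\le-\eta$ for all $j\ge j_0$.

Now draw costs from \eqref{eq:twopoint}, and suppose $J$ stays bounded along a sequence $p\to0$. Since $f_\tau=\epsilon_\tau-\epsilon_{\tau+1}+c_\tau$, the long-run averages of $\E[\epsilon_\tau^2+f_\tau^2]$ are bounded along this sequence. By Markov's inequality, there is a constant $H$, independent of $p$, such that the events $\Omega_\tau=\{|\epsilon_\tau|+|f_\tau|\le H\}$ satisfy $\liminf_T\frac1T\sum_{\tau<T}\Pr(\Omega_\tau)\ge\frac12$.

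Fix $k\ge1$. For $j_0\le j<j_0+k$, let
\[
\Omega_{\tau,j}=\Omega_\tau\cap\{c_\tau=\overline\xi,\ c_{\tau+1}=\dots=c_{\tau+j}=\underline\xi\}.
\]
This event has probability $\Pr(\Omega_\tau)\,p(1-p)^j$. The error $\epsilon_{\tau+1+j}$ is a continuous, positively homogeneous function of $(\epsilon_\tau,f_\tau,\mu,c_\tau,\dots,c_{\tau+j})$. On $\Omega_{\tau,j}$, this vector divided by $\overline\xi$ tends uniformly to $(0,0,0,1,0,\dots,0)$ as $p\to0$. So for small $p$ we have $\epsilon_{\tau+1+j}\le-\eta\overline\xi/2$ on $\Omega_{\tau,j}$.

Events with the same value of $\tau+j$ are disjoint. Hence
\[
J\ge\rho\,k\cdot\tfrac12\,p(1-p)^{j_0+k}\cdot\tfrac14\eta^2\overline\xi^{\,2}.
\]
As $p\to0$, the right side tends to $\rho k\eta^2\sigma^2/8$. Since $k$ is arbitrary, this contradicts the boundedness of $J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Take $f_0=0$ and $f_t=\epsilon_t+c_{t-1}$ for $t\ge1$. For $t\ge3$ this gives $\epsilon_t=c_{t-1}-c_{t-2}$ and $f_t-f_{t-1}=2\epsilon_t-\epsilon_{t-1}$. So $\E\epsilon_t^2=p$ and $J\le(\rho+9)p$.

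Now let the controller respect the floor, and put $z_\tau=\epsilon_\tau-f_\tau$. Choose $k$ with $(1-p)^k\le\frac12$. Condition on $\mathcal F_\tau$ and suppose $c_{\tau-1}=1$. With probability $1-p\ge\frac12$ we have $c_\tau=1$, and then $\epsilon_{\tau+1}=z_\tau+1$. For each $0\le j<k$, with probability $p(1-p)^j$ we have $c_\tau=\dots=c_{\tau+j}=0$, and then $\epsilon_{\tau+1+j}\le z_\tau$. These $k$ probabilities sum to at least $\frac12$.

As $\tau$ and $j$ vary, the events concerning the same error $\epsilon_t$ are disjoint, because they specify different last times before $t$ at which the cost was $1$. Therefore
\[
\sum_{t\le T+k}\E\epsilon_t^2\ge\frac12\sum_{\tau=1}^T\E\Bigl[\mathbf 1_{\{c_{\tau-1}=1\}}\bigl((z_\tau+1)^2+\min\{z_\tau,0\}^2\bigr)\Bigr]\ge\frac T8 .
\]
The last step uses $(z+1)^2+\min\{z,0\}^2\ge\frac12$ and $\Pr(c_{\tau-1}=1)=\frac12$. Thus $J\ge\rho/8$.
\end{proof}

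\end{document}
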